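# The Max-Cut Relaxation of Weighted Planar Graphs is Complete for Block Diagonal Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a planar sparsity pattern helps in semidefinite programming as it does in linear programming. Consider a block diagonal semidefinite system with integer data, and let $N$ count the nonzeros of its constraints and the entries of its blocks. We show that solving it to accuracy $\epsilon$, given a bound $R$ on the data and the solution, reduces in nearly linear time to the max-cut relaxation of a planar graph with $O(N\log N)$ vertices. The edge weights are nonnegative integers, polynomial in $NR/\epsilon$. We also give the converse reduction. Thus the relaxation of weighted planar graphs cannot be solved to high accuracy with an exponent below 2, unless arbitrary sparse linear systems can. We then give a randomized path following method with exponent $11/5+o(1)$ for both problems. This last bound counts exact real operations, charges eigenvalue decompositions like matrix products, and uses the matrix multiplication exponent $9/4$.

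**Key words:** Semidefinite programming, Sparsity, Planar graphs, Nested dissection, Nearly linear reductions, Interior point methods.

**Abbreviated title:** Planar semidefinite programming

## 1 Introduction

We compare two problems. The first is the semidefinite system

$$A_i\bullet X=b_i\quad (i=1,\dots,m),\qquad X=\mathrm{diag}(X_1,\dots,X_q)\succeq 0, \tag{1}$$

where $X_j$ has order $n_j$, the $A_i$ are nonzero symmetric integer matrices with the same block structure, the $b_i$ are integers, and $A\bullet B=\mathrm{trace}(A^TB)$. Its size is

$$N=\mathrm{nnz}(A)+\sum_j n_j^2,$$

where $\mathrm{nnz}(A)$ counts the nonzeros of all the $A_i$. We are given a tolerance $0<\epsilon<1$ and an integer $R\ge2$ that bounds the data in absolute value, and we put $\Lambda=NR/\epsilon$. To *solve* (1) is either to find $X\succeq0$ with $|A_i\bullet X-b_i|\le\epsilon$ for all $i$, or to report correctly that (1) has no solution with $X\preceq RI$. Blocks of order one give linear programming feasibility.

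The second problem is the relaxation of Goemans and Williamson [10] for a graph $G$ with $n$ vertices and integer edge weights $W_{xy}\ge0$ of total $W$:

$$\text{maximize }\ \mathrm{cut}(Z)=\tfrac12\sum_{xy\in G}W_{xy}(1-Z_{xy})\quad\text{subject to } Z_{xx}=1 \text{ for all } x,\quad Z\succeq0. \tag{2}$$

To *solve* (2) is to return the entries, on the edges of $G$, of a feasible $Z$ whose value is within 1 of the optimum. Smaller errors are obtained by scaling the weights. An algorithm has *exponent* $\alpha$ if it takes time $N^\alpha\log^{O(1)}\Lambda$ for (1), or $n^\alpha\log^{O(1)}(nW)$ for (2).

How to exploit sparsity has been a concern since the first primal-dual methods for semidefinite programming. Lin and Saigal [19, Section 6.2] observed that the matrix defining the search direction is dense even for sparse data, so that sparse Cholesky methods do not apply to it. They proposed to factor only the Gram matrix of the constraints and to sum a series of sparse products. Problem (2) on a planar graph looks ideal for any such plan. The Gram matrix is the identity. By nested dissection [20], every dual slack matrix has a Cholesky factor with $O(n\log n)$ entries.

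For related problems planarity helps a great deal. Planar positive definite systems are solved in $O(n^{3/2})$ operations [20], and linear programs with a planar pattern have exponent $3/2$ [6]. Even the maximum cut of a planar graph is found exactly in $O(n^{3/2}\log n)$ time [24].

For semidefinite programs, the chordal conversion of Fukuda, Kojima, Murota and Nakata [9] led to bounds in terms of the treewidth $\tau$ by Zhang and Lavaei [27] and by Gu and Song [12]. The latter obtain $n\tau^{2\omega+1/2}$, against $n\tau^{(\omega+1)/2}$ for linear programs. Here $\omega$ is the exponent of matrix multiplication, and $\omega\le 9/4$ by the recent preprint [23]. A planar graph may have $\tau$ of order $\sqrt n$. In that case neither these bounds nor the general sparse bound of Song and Zhang [25] improve on the exponent $\omega+1/2=11/4$ of ordinary path following for (2).

We show that planar instances of (2) are as hard as all of (1), and that the two problems have the same exponents (Theorems 9 and 12). The best exponent known for arbitrary sparse linear equations is 2. It is attained by conjugate gradients in exact arithmetic and by Kelner [16] in bit operations; see [1] for evidence that it is optimal. Unless it can be lowered, planar instances of (2) have no exponent below 2, and the relaxation is harder than the planar cut problem it relaxes. Under the same hypothesis the treewidth bound for linear programs cannot be matched.

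In the other direction, we obtain the exponent $11/5+o(1)$ for (1), and hence for every system with a planar pattern (Theorem 14 and Corollary 15). This is below the current cost of one dense factorization. The method is randomized, and is analyzed in the exact arithmetic model of Section 3. We make no claim about its numerical stability. The reduction uses polynomially large weights, and says nothing about unweighted graphs or low accuracy.

The reduction rests on a count. Across a separator with $p$ vertices, a linear system passes $p$ numbers. A semidefinite program passes $p$ vectors, and with them about $p^2$ inner products. We store all $N$ unknowns as inner products of $O(\sqrt N)$ vectors, which can all cross one another in area $O(N)$.

Nearly linear reductions to structured problems were developed by Kyng and Zhang [17] for linear equations, and by Ding, Kyng and Zhang [5] for linear programs. Bhardwaj, Chen and Narayanan [3] encode exact semidefinite feasibility, in polynomial time, in a question about the optimal face of (2). That planar instances of (2) can force high rank, when signed weights are allowed, is known from [8]. We use the permutation network of Beneš [2], and an affine version of the three-gate crossover for Boolean circuits [22].

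Section 2 gives the construction and Section 3 collects the tools. Section 4 analyzes the construction and proves the main result. Section 5 gives the converse, and Section 6 the path following method.

## 2 The Construction

We describe how to pass from (1) to a weighted planar graph.

**Step 0 (Short equations).** Regard the entries of the blocks as scalar variables. Introduce a variable for each partial sum of $A_i\bullet X$, adding one nonzero term at a time, and set the last partial sum equal to $b_i$. This gives at most $2\,\mathrm{nnz}(A)$ *short equations*, each with at most three variables and with integer coefficients bounded by $R$.

**Step 1 (The array).** Let $p$ be the least power of two with $p^2\ge32N$. Give block $j$ a square whose side is the least power of two that is at least $n_j$. Give each short equation a square of side 4. Place these squares disjointly in a $p\times p$ array of cells, with the corners of each at multiples of its side.

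In the square of a block, label the leading $n_j\times n_j$ cells with the entries of that block. In the square of an equation, label the first cells of the first column with its variables. Let $\pi$ permute cyclically the cells of each label, and fix the unlabelled cells. Write

$$\pi=\sigma_L\circ\dots\circ\sigma_1,\qquad L=4\log_2p-1,$$

as in Lemma 1 below. Each $\sigma_l$ exchanges some pairs of cells that differ in one fixed binary digit of the row or column index.

**Step 2 (The vector system).** Put $\gamma=1/(pNR^2)$. The *base vectors* are $u_i^l,v_j^l$ for $0\le i,j<p$ and $0\le l<L$, together with two vectors $w_a^+,w_a^-$ for each row $a$ of $X$. We call $l$ the layer, and identify layer $L$ with layer 0. Put $w_a=w_a^++w_a^-$. Let $[f,g]\equiv[f',g']$ denote the three conditions

$$\langle f,g'\rangle=0,\qquad\langle f',g\rangle=0,\qquad\langle f+f',g-g'\rangle=0. \tag{3}$$

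They imply $\langle f,g\rangle=\langle f',g'\rangle$. We impose:

- (a) $\langle f,f\rangle=1$ for every base vector $f$.
- (b) $[u_i^{l-1},v_j^{l-1}]\equiv[u_{i'}^l,v_{j'}^l]$ whenever $\sigma_l(i,j)=(i',j')$.
- (c) $[u_i^0,v_j^0]\equiv[w_a,w_{a'}]$ whenever $(i,j)$ is the cell of $X_{aa'}$ in the square of its block.
- (d) $\langle\beta_1u_i^0+\beta_2u_{i+1}^0+\beta_3u_{i+2}^0,\,v_j^0\rangle=\gamma\beta_0$ for each short equation, where $(i,j)$ is its first cell, $\beta_1,\beta_2,\beta_3$ are its coefficients (zero if absent), and $\beta_0$ is its right hand side.

Each condition has the form $\langle f,g\rangle=c$ with $|c|\le1$. Here $f$ and $g$ are combinations of at most three base vectors, with integer coefficients bounded by $R$.

**Step 3 (The graph).** We build a graph by a *program* that acts on a list of vertices, initially empty. A vertex may occur several times in the list. The operations are:

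- *New:* insert a new vertex anywhere in the list.
- *Copy* and *drop:* replace an entry $x$ by $x,x$, or remove it.
- *Combine*$(\theta)$: replace consecutive entries $x,y$ by a new vertex $z$, and join the three pairwise.
- *Test*$(c)$: remove consecutive entries $x,y,z$, create a vertex $t$ outside the list, and join the four pairwise.
- *Read:* remove consecutive entries $x,y,z$ and join them pairwise.

Loops are discarded and parallel edges merged. Think of each listed vertex $x$ as a point $\xi_x$. A combine and a test are meant to express, respectively,

$$\xi_z=(1-\theta)\xi_x+\theta\xi_y,\qquad\langle\xi_x-\xi_y,\ \xi_z-\xi_y\rangle=c. \tag{4}$$

Run the program of Proposition 6, which expresses (a)–(d) in this way.

**Step 4 (The weights).** Let $1/\eta$ be a sufficiently large fixed power of $\lceil\Lambda\rceil$. A feasible $Z$ is the Gram matrix of unit vectors, which we denote by the names of their vertices. Define

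$$E(Z)=\sum_{\text{combines}}\|z-(1-\theta)x-\theta y\|^2+\eta^{-2}\sum_{\text{tests}}\|x-y+z-(1+c\eta^2)t\|^2. \tag{5}$$

This is a constant plus a sum $\sum C_{xy}Z_{xy}$ over the edges. Put $K=\lceil\eta^{-4}\sum C_{xy}^2\rceil$. For each edge with $C_{xy}<0$, add a vertex $s$ joined to $x$ and $y$, and replace the term $C_{xy}Z_{xy}$ by

$$|C_{xy}|Z_{xs}+K(1+Z_{sy}). \tag{6}$$

The edge $xy$ stays, with coefficient zero. Call the resulting function $E'$. The weights are its edge coefficients multiplied by $\Delta=4\gamma^{-2}\eta^{-4}$. They are nonnegative integers, and for a known constant $\kappa_0$,

$$\mathrm{cut}(Z)=\kappa_0-\tfrac12\Delta E'(Z). \tag{7}$$

Two remarks may help. First, the placement in Step 1 exists. The total area is at most $32N$, and if the squares are placed in order of decreasing side, the free region is always a union of aligned squares of the current side.

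Second, the two scales in (5) are what permit crossings. The midpoint of two distinct unit vectors is not a unit vector. But on a spherical cap of radius $\eta$ the defect is only of order $\eta^2$. The light terms tolerate this defect, while the heavy terms use it to measure inner products.

## 3 Basic Results

The reductions use only integer arithmetic. In Lemma 3 and Section 6 we count exact real operations, including square roots, comparisons and Gaussian samples. As in [14, 15], we charge $k^{\omega+o(1)}$ operations for a symmetric eigenvalue decomposition of order $k$. The notation $\tilde O$ hides a factor $N^{o(1)}$.

The first lemma is due to Beneš [2]; see also Waksman [26].

**Lemma 1** *Every permutation of $\{0,1\}^d$ is a product of $2d-1$ permutations, each of which exchanges some pairs of strings that differ only in one fixed position, and fixes the other strings. The factors can be found in $O(d2^d)$ time.*

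A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any vertex form a nonempty subtree. We need the following form of nested dissection.

**Lemma 2** *For a planar graph with $n$ vertices one can find, in $O(n\log n)$ time, a tree decomposition whose bags $B$ satisfy $|B|=O(\sqrt n)$ and $\sum|B|^2=O(n\log n)$.*

**Proof:** We use the theorem of Lipton and Tarjan [21]. A planar graph with $k$ vertices, carrying nonnegative costs, can be split in linear time into sets $V_1,V_2,C$ such that no edge joins $V_1$ to $V_2$, each $V_i$ has at most $2/3$ of the cost, and $|C|^2\le8k$.

We recurse on pairs $(I,D)$ of disjoint vertex sets, starting with all vertices in $I$. Split the graph induced on $I\cup D$, with unit costs on $I$ at even depths and on $D$ at odd depths. The bag is $D\cup C$. The children are the pairs $(I\cap V_i,\ (D\cap V_i)\cup C)$ with $I\cap V_i\ne\emptyset$.

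An edge within $I\cup D$ lies in the bag or passes to a child. A vertex follows a single path until it first enters a separator. Below that node it is in the bag of every node that receives it. So this is a tree decomposition. Its depth is $O(\log n)$, and the sets $I$ at one depth are disjoint.

Let $\phi=1$ at even depths and $\phi=2/3$ at odd depths. Since $(a+b)^2\le1.1a^2+11b^2$ and $|I|\ge1$, the sets $D'$ of the children satisfy

$$\sum|D'|^2\le1.1\phi|D|^2+176(|I|+|D|)\le1.2\phi|D|^2+O(|I|).$$

Hence the sum $P_d$ of $|D|^2$ over depth $d$ satisfies $P_{d+2}\le0.96P_d+O(n)$, and so $P_d=O(n)$. The squared size of a bag and the work at its node are both $O(|D|^2+|I|)$. Summing gives the result. ■

The next lemma restates the block Krylov method of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [7] for batches of right hand sides.

**Lemma 3** *Let $H$ be positive definite of order $O(N)$, and suppose that a product with $H$ costs $\tilde O(M)$, where $M=N^{\omega/2}$. Let $r\ge1$ be an integer with $r^{\omega-1}\le M$. After a preprocessing of cost $\tilde O(NM)$, which succeeds with probability one, any $r$ systems with matrix $H$ can be solved together at cost $\tilde O(NM^{1/2}r^{(\omega-1)/2})$.*

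**Proof:** Put $s=\lceil(Mr^{3-\omega})^{1/2}\rceil$. Then $r\le s=O(N)$ and $s^{\omega-1}=O(M)$. Pad $H$ with an identity to order $ds$, where $d=O(N/s)$. Let $u$ be a stack of $d$ identity matrices of order $s$. Let $\Gamma$ be diagonal, with $d$ independent Gaussian values each repeated $s$ times, and put $B=\Gamma H\Gamma$.

The leading minors of $H$ are nonzero. By [7, Theorem 2.1], the matrix $\mathcal K=[u,Bu,\dots,B^{d-1}u]$ is therefore nonsingular with probability one. Then

$$B^{-1}=\mathcal K(\mathcal K^TB\mathcal K)^{-1}\mathcal K^T.$$

The matrix $\mathcal K^TB\mathcal K$ is block Hankel, and its blocks are found with $O(ds)$ products. By [7, Proposition A.1], in $\tilde O(ds^\omega)=\tilde O(NM)$ operations one can write its inverse as a difference of two products of block triangular Hankel and Toeplitz matrices.

Applying $\mathcal K^T$ and $\mathcal K$ to $r$ vectors takes $O(rd)$ products, by repeated multiplication and Horner's rule. Applying the Hankel and Toeplitz factors by the fast Fourier transform costs $\tilde O(ds^2r^{\omega-2})$. With our choice of $s$, both costs have the stated bound. ■

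Finally we quote the usual short step lemma, in the form given in [15, Lemma 6.1]. We write $P\approx_\delta Q$ for $e^{-\delta}Q\preceq P\preceq e^\delta Q$.

**Lemma 4** *Let $F$ be a self-concordant barrier with parameter $\nu$ and Hessian $H(y)$, and let $g_\lambda(y)=\nabla F(y)-\lambda\bar b$. Suppose that $\|g_\lambda(y)\|_{H(y)^{-1}}\le1/20$ and $\tilde H\approx_{0.02}H(y)$. Put*

$$\lambda'=\Big(1+\frac1{400\sqrt\nu}\Big)\lambda,\qquad y'=y-\tilde H^{-1}g_{\lambda'}(y).$$

*Then $y'$ is interior, $\|y'-y\|_{H(y)}\le1/10$, and $\|g_{\lambda'}(y')\|_{H(y')^{-1}}\le1/20$.*

## 4 Analysis of the Construction

In this section "poly" denotes an explicit quantity that is bounded by a fixed power of $\Lambda$ and does not depend on $\eta$.

### 4.1 Analysis of the Vector System

**Lemma 5**

1. *If (1) has a solution $X\preceq RI$, then (a)–(d) have an exact solution.*
2. *Suppose that vectors satisfy each condition in (b)–(d) within $\delta$. Let $\hat X\succeq0$ be the block diagonal matrix with entries $\langle w_a,w_{a'}\rangle/\gamma$ in each block. Then $|A_i\bullet\hat X-b_i|\le\mathrm{poly}\cdot\delta$ for all $i$.*

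**Proof:** For part 1, every variable of Step 0 has absolute value at most $NR^2$. Let the array $Y^0$ hold $\gamma$ times the value of the label in each labelled cell, and zero elsewhere. Define $Y^l$ by $Y^l(\sigma_l(i,j))=Y^{l-1}(i,j)$. Since $\pi$ preserves labels, $Y^L=Y^0$.

All entries are at most $1/p$ in absolute value. So we may take orthonormal vectors $u_i^l$, and obtain $v_j^l$ by completing $\sum_iY^l(i,j)u_i^l$ to a unit vector in one further dimension. For each block, take vectors $w_a$ with Gram matrix $\gamma X_j$. They have norm at most 1, so with one further dimension each is a sum of two unit vectors.

Use mutually orthogonal spaces for the different layers and blocks. Then the first two conditions in (3) always hold. The remaining conditions follow from $\langle u_i^l,v_j^l\rangle=Y^l(i,j)$.

For part 2, define $Y^l(i,j)=\langle u_i^l,v_j^l\rangle$. If (3) holds within $\delta$, then $|\langle f,g\rangle-\langle f',g'\rangle|\le3\delta$. By (b), the values of $Y^0$ at a cell and at its image under $\pi$ differ by at most $3L\delta$. Its values at cells with the same label therefore differ by at most $3Lp^2\delta$.

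Give each partial sum the value of $Y^0/\gamma$ at one of its cells, and each matrix entry its value in $\hat X$. By (c) and (d), every short equation holds within $\mathrm{poly}\cdot\delta$. Adding the short equations that belong to $A_i$ cancels the partial sums and gives the claim. ■

### 4.2 Analysis of the Graph

The program will create, by *new*, one vertex $o$ and one vertex for each base vector. We say that $o$ *stands for* zero and that these other vertices stand for their base vectors. If $x,y$ stand for $f,g$, then the result of combine$(\theta)$ stands for $(1-\theta)f+\theta g$.

Two consecutive entries can be *exchanged* as follows:

$$x,y\ \to\ x,x,y,y\ \to\ x,z,y\ \to\ x,z,z,y\ \to\ y',x'. \tag{8}$$

Here $z$ combines $x,y$ with $\theta=1/2$, $y'$ combines $x,z$ with $\theta=2$, and $x'$ combines $z,y$ with $\theta=-1$. Then $x'$ and $y'$ stand for the same vectors as $x$ and $y$.

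**Proposition 6** *The graph of every program is planar. Moreover, there is a program with $T=O(N\log N)$ operations, constructible in $O(N\log N)$ steps, with the following properties.*

1. *Its tests correspond to the conditions $\langle f,g\rangle=c$ of (a)–(d). Each is a test$(c)$ on entries standing for $f,0,g$.*
2. *For all rows $a,a'$ of a common block, it has a read on entries standing for $w_a,0,w_{a'}$.*
3. *Every entry arises from vertices created by new through copies, exchanges and $O(1)$ other combines. These have $\theta=1/2$, or $\theta$ an integer with $|\theta|\le R$.*

**Proof:** For planarity we maintain a drawing below a horizontal line, with the list entries marked in order on the line. A curve runs from each mark to its vertex, and these curves cross neither one another nor the drawing. A curve can be split into parallel curves or erased, and an isolated vertex can be added just below the line. This accounts for copy, drop and new.

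For a combine, split both curves in two. Join the inner pair to form $xy$, and lead the outer pair to the new vertex above. For a test, split each of the three curves in three. Join neighbouring strands to form $xy$ and $yz$, lead the three middle strands to $t$, and join the two outermost strands above $t$. A read is the same without $t$. Then raise the line. The invariant is preserved.

We now build the program. Combining $0$ with $f$ gives any integer multiple of $f$, and doubling a midpoint gives a sum. So once the base vectors of a condition and a zero entry lie within $O(1)$ consecutive positions, its test takes $O(1)$ operations on copies. The same holds for a read. Each test or read starts afresh from base vectors, which gives property 3.

We bring the entries together by a *sweep*. Take a stretch of the list of length $O(s)$. Specify "row groups" and "column groups" of its entries, of total size $O(s)$, each containing a zero entry. Move copies of the groups to the right end of the stretch, row groups first. Then carry the column groups, one after another, leftwards past all the row groups. Finally drop the copies. This takes $O(s^2)$ operations. Each row group is next to each column group at some moment, and at that moment we may run a subprogram on the two.

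Condition (a) is tested when a vector is created. In a stretch of length $O(s)$ containing a zero entry, this takes $O(s)$ operations per vector.

For (b), treat $l=1,\dots,L$ in turn, keeping only zero and the layers $0,l-1,l$ in the list. Let $\bar i$ be $i$ with the digit of $\sigma_l$ changed if that digit belongs to the row index, and $\bar i=i$ otherwise. Define $\bar j$ likewise. One sweep with the groups

$$(0,u_i^{l-1},u_i^l,u_{\bar i}^l)\qquad\text{and}\qquad(0,v_j^{l-1},v_j^l,v_{\bar j}^l)$$

performs all tests for this $l$ in $O(p^2)$ operations.

For (c) and (d), make one sweep for each side $s=1,2,4,\dots,p$. A row group holds zero and the $u_i^0$ in an aligned interval of length $s$, and a column group holds zero and the $v_j^0$ in such an interval. When the two groups of an equation meet, perform its test.

When the two groups of a block meet, create its vectors $w_a^\pm$. Then make an inner sweep with the groups $(0,u_i^0,w_a^+,w_a^-)$ and $(0,v_j^0,w_{a'}^+,w_{a'}^-)$, where $i$ is the array row of $a$ and $j$ is the array column of $a'$. This performs the tests and reads of the block in $O(s^2)$ operations. Then drop the $w_a^\pm$.

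The squares have total area $O(N)$, and there are $O(\log p)$ outer sweeps. The total is $O(p^2\log p)$. ■

The next two lemmas rest on the following identity for unit vectors:

$$\|x-y+z\|^2=1+2\langle x-y,z-y\rangle. \tag{9}$$

**Lemma 7** *There is an integer $P=\mathrm{poly}$, $P\ge1$, such that if (a)–(d) have an exact solution, then $E(Z)\le P\eta^4$ for some feasible $Z$.*

**Proof:** For each listed vertex $x$, let $\xi_x$ be the vector it stands for. The equations (4) hold exactly, and $\|\xi_x\|\le\mathrm{poly}$. Take a unit vector $e$ orthogonal to all the $\xi_x$, and put

$$x=a_xe+\eta\xi_x,\qquad a_x=(1-\eta^2\|\xi_x\|^2)^{1/2}.$$

Then $0\le1-a_x\le\mathrm{poly}\cdot\eta^2$. The residual of a combine is $(a_z-(1-\theta)a_x-\theta a_y)e$, so its term in (5) is at most $\mathrm{poly}\cdot\eta^4$.

For a test,

$$\langle x-y,z-y\rangle=c\eta^2+(a_x-a_y)(a_z-a_y).$$

By (9), the square of $\|x-y+z\|$ is within $\mathrm{poly}\cdot\eta^4$ of the square of $1+c\eta^2$. Since $1+c\eta^2\ge1/2$, the two numbers themselves are within $\mathrm{poly}\cdot\eta^4$. Choose $t$ in the direction of $x-y+z$. The term in (5) is then at most $\mathrm{poly}\cdot\eta^6$. Summing over the $T$ operations finishes the proof. ■

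**Lemma 8** *Let $Z$ be feasible with $E(Z)\le2P\eta^4$. Then there are base vectors that satisfy every condition of (a)–(d) within $\mathrm{poly}\cdot\eta$. If $x,y,z$ is the read for $a,a'$, they also satisfy*

$$\big|\langle w_a,w_{a'}\rangle-\eta^{-2}(1+Z_{xz}-Z_{xy}-Z_{yz})\big|\le\mathrm{poly}\cdot\eta. \tag{10}$$

**Proof:** Put $\xi_x=(x-o)/\eta$ and $\delta=(2P)^{1/2}\eta$. Each term of (5) is at most $\delta^2\eta^2$. So the first equation of (4) holds within $\delta$ at every combine.

At a test, $\|x-y+z\|$ is within $\delta\eta^2$ of $1+c\eta^2$. These two numbers have sum at most 5. By (9), the second equation of (4) holds within $(5\delta+\eta^2)/2\le3\delta$.

Define each base vector to be $\xi_x$ at the vertex created for it by new. In (8), $\xi_{x'}$ and $\xi_{y'}$ are within $3\delta$ of $\xi_x$ and $\xi_y$. Thus exchanges add errors but do not amplify them. Any other combine multiplies errors by at most $1+2R$ and adds $\delta$. By property 3 of Proposition 6, every entry is within $\delta'=\mathrm{poly}\cdot\eta$ of the vector it stands for. We may assume that $\delta\le\delta'\le1/20$.

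Consequently, each condition $\langle f,g\rangle=c$ satisfies

$$|\langle f,g\rangle-c|\le3\delta+2\delta'(\|f\|+\|g\|)+4\delta'^2.$$

Applied to (a), this shows that every base vector has norm at most 2. The right hand side is therefore $\mathrm{poly}\cdot\eta$ for all the conditions. The same estimate gives (10), because

$$\eta^{-2}(1+Z_{xz}-Z_{xy}-Z_{yz})=\langle\xi_x-\xi_y,\ \xi_z-\xi_y\rangle.\qquad■$$

### 4.3 The Main Result

**Theorem 9** *Given (1), $R$ and $\epsilon$, one can construct in $N\log^{O(1)}\Lambda$ bit operations a rational number $\kappa$ and a planar graph with $O(N\log N)$ vertices and nonnegative integer weights at most $\Lambda^{O(1)}$, such that:*

1. *If (1) has a solution $X\preceq RI$, then the optimum of (2) is at least $\kappa$.*
2. *From the edge entries of any feasible $Z$ with $\mathrm{cut}(Z)\ge\kappa-1$, one can compute within the same time a block diagonal $X\succeq0$ with $|A_i\bullet X-b_i|\le\epsilon$ for all $i$.*

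**Proof:** The size and planarity follow from Proposition 6, since Step 4 only adds paths parallel to edges. All numbers have $O(\log\Lambda)$ bits.

With $s=-y$, expression (6) equals $C_{xy}Z_{xy}$. For any unit vector $s$, with $d=\|s+y\|$, it is at least

$$C_{xy}Z_{xy}-|C_{xy}|d+\tfrac12Kd^2\ \ge\ C_{xy}Z_{xy}-C_{xy}^2/(2K).$$

Hence $\min E'\le\min E$, and $E\le E'+\eta^4/2$ at every feasible point.

Put $\kappa=\kappa_0-\Delta P\eta^4/2$. Part 1 follows from Lemmas 5 and 7 and equation (7).

If $\mathrm{cut}(Z)\ge\kappa-1$, then $E'\le P\eta^4+2/\Delta$. So $E\le(P+1)\eta^4\le2P\eta^4$. Lemmas 8 and 5 give a matrix $\hat X\succeq0$ with residuals at most $\mathrm{poly}\cdot\eta$.

By (10), the edge entries of $Z$, taken to $O(\log\Lambda)$ bits, yield a symmetric block diagonal matrix whose entries are within $\mathrm{poly}\cdot\eta$ of those of $\hat X$. Adding $\mathrm{poly}\cdot\eta$ times the identity makes it positive semidefinite. The residuals remain at most $\mathrm{poly}\cdot\eta$, which is at most $\epsilon$ by the choice of $\eta$. ■

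**Corollary 10** *Suppose that (2) can be solved on weighted planar graphs with exponent $\alpha\ge1$. Then so can (1). In particular, let $Bx=b$ be any integer linear system with $N$ nonzeros, whose data and some solution are bounded entrywise by $R$. Then an $x$ with $\|Bx-b\|_\infty\le\epsilon$ can be found in time $N^\alpha\log^{O(1)}\Lambda$.*

*If (2) can be solved in time $n\tau^\beta\log^{O(1)}(nW)$, $\beta\ge0$, given a tree decomposition of width $\tau$, then these conclusions hold with $\alpha=1+\beta/2$.*

**Proof:** Solve the instance of Theorem 9. If the value found is at least $\kappa-1$, use part 2. Otherwise the optimum is below $\kappa$, and part 1 justifies reporting that there is no solution. For linear equations, write $x=x^+-x^-$ and use blocks of order one. For the last statement, Lemma 2 supplies a decomposition with $\tau=O(\sqrt n)$. ■

## 5 The Converse Reduction

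We now combine the conversion of [9] with Lemma 2. Say that a system $A_i\bullet X=b_i$, $X\succeq0$, of order $n$ has a *planar pattern* if all the $A_i$ are supported on the diagonal and the edges of one planar graph. A single constraint may involve edges that are far apart. We solve such a system in the sense of (1), but return only the entries of $X$ on the pattern.

**Proposition 11** *Solving a system with a planar pattern reduces, in nearly linear time, to solving one instance of (1) of size $O(n\log n+\mathrm{nnz}(A))$, with the same $R$ and with tolerance $\epsilon'=\epsilon/(1+n^2R)$.*

**Proof:** Introduce a block for each bag of Lemma 2. For each pair of vertices, equal or not, that share a bag, designate one such bag. Equate every other copy of that entry to the designated one, and write the original constraints in the designated entries. The size is as stated. A solution $X\preceq RI$ gives a solution of the new system through its principal submatrices.

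Conversely, take a solution of the new system within $\epsilon'$. Its designated entries form a partial matrix which, on each bag, is entrywise within $\epsilon'$ of a positive semidefinite matrix. After adding $n\epsilon'$ to the diagonal, it is positive semidefinite on each bag.

The graph of specified entries is chordal, and each of its cliques lies in a bag. By the theorem of Grone, Johnson, Sá and Wolkowicz [11], a partial matrix on a chordal graph has a positive semidefinite completion if it is positive semidefinite on every clique. The residuals of this completion are at most $\epsilon'(1+n^2R)$. ■

**Theorem 12** *For every $\alpha\ge1$, problem (2) on weighted planar graphs can be solved with exponent $\alpha$ if and only if problem (1) can.*

**Proof:** One direction is Corollary 10. For the other, let $\kappa\in[0,W]$ be a multiple of $1/4$, and consider

$$Z_{xx}=1\ \text{ for all } x,\qquad4\,\mathrm{cut}(Z)-\sigma=4\kappa,\qquad\mathrm{diag}(Z,\sigma)\succeq0.$$

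This system has integer data and a planar pattern. Apply Proposition 11 with $R=n+4W+1$ and $\epsilon=1/(2W+2)$.

A report of no solution shows that the optimum is below $\kappa$. Otherwise, divide the matrix found by $1+\epsilon$ and raise its diagonal to 1. Each edge entry changes by at most $\epsilon$, so the result is feasible with value at least $\kappa-1/4$.

Bisection finds, in $O(\log(W+2))$ calls, a $\kappa$ for which a matrix is returned while the optimum is below $\kappa+1/4$. This solves (2). ■

## 6 A Path Following Method

The method of this section keeps two features of [19]. The Newton matrix is never formed, and many steps use one matrix with different right hand sides. The changes in that matrix are absorbed by low rank corrections of the slack, as in [13, 14, 15], on the binary schedule of Lee and Vempala [18].

A rank one change in a block of order $n_j$ changes the Newton matrix by rank $O(n_j)$. We therefore give that block the weight $n_j$ in the barrier, so that the expensive blocks move slowly.

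### 6.1 The Method

Append to $X$ a block of order one on which the $A_i$ vanish, and put $\rho=NR$. Consider

$$\text{minimize }\sum_i(r_i^++r_i^-)\quad\text{subject to } A_i\bullet X+r_i^+-r_i^-=b_i,\ \ \mathrm{trace}\,X=\rho,\ \ X\succeq0,\ \ r^\pm\ge0. \tag{11}$$

The optimum is zero if (1) has a solution $X\preceq RI$. The dual maximizes $\bar b^Ty=\sum_{i\ge1}b_iy_i-\rho y_0$ subject to $y_0I-\sum_{i\ge1}y_iA_i\succeq0$ and $1\pm y_i\ge0$ for $i\ge1$.

Regard the scalar inequalities as further blocks, and write the whole slack as $S(y)=C-\mathcal Ay$, with blocks $S_j$ of order $n_j$. The map $\mathcal A$ is injective and has $O(N)$ nonzeros. The function

$$F(y)=-\sum_jn_j\log\det S_j(y)$$

is a self-concordant barrier with parameter $\nu=\sum_jn_j^2=O(N)$. For a block diagonal $P\succ0$ put

$$\mathcal H(P)=\mathcal A^T\,\mathrm{diag}_j(n_jP_j\otimes P_j)\,\mathcal A.$$

The Hessian of $F$ is $\mathcal H(S^{-1})$. Since $\sum_jn_j^\omega\le\nu^{\omega/2}$, a product with $\mathcal H(P)$ costs $\tilde O(M)$, where $M=N^{\omega/2}$.

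From now on we use $9/4$ for $\omega$. Let $J$ be the largest power of two not exceeding $N^{17/40}$, and put $\delta=1/(100\log_22J)$. Let $\nu_0\le N$ be the sum of $n_j^2$ over the blocks of $X$.

**Step 0** Set $y_0=80N^2R$, $y_i=0$ for $i\ge1$, $\lambda=\nu_0/(\rho y_0)$ and $k=0$.

**Step 1** Put $S^k=S(y)$. If $k=0$, set $P^0=(S^0)^{-1}$. Otherwise let $h$ be the largest power of two dividing $k$. Find, block by block, a matrix $Q$ and a diagonal $D$ with

$$(S^{k-h})^{-1}=QQ^T,\qquad(S^k)^{-1}=QDQ^T.$$

Obtain $\hat D$ from $D$ by replacing the entries in $[e^{-\delta},e^\delta]$ by 1. Set

$$\Phi=Q\hat D^{1/2}Q^{-1},\qquad P^k=\Phi P^{k-h}\Phi^T.$$

**Step 2** Update $\lambda$ and $y$ as in Lemma 4, with $\tilde H=H_k=\mathcal H(P^k)$.

**Step 3** If $\lambda\ge2\nu/\epsilon$, stop. Otherwise replace $k$ by $k+1$ modulo $J$ and return to Step 1.

**Lemma 13** *The hypotheses of Lemma 4 hold at every step. For $k>0$,*

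$$H_k=H_{k-h}+U_kV_k^T,$$

*where $U_k$ and $V_k$ have at most $4h^2/\delta^2$ columns. A product with either of them, or with its transpose, costs $\tilde O(M)$.*

**Proof:** At the start, the component of $g_\lambda$ along $y_0$ is zero, and the others are at most $2NR/y_0$ in absolute value. The scalar blocks contribute $2\sum_{i\ge1}d_i^2$ to the Hessian form in any direction $d$. So the local dual norm of $g_\lambda$ is at most $2NR\sqrt m/y_0\le1/20$.

We have $\Phi(S^{k-h})^{-1}\Phi^T=Q\hat DQ^T\approx_\delta(S^k)^{-1}$. Congruence preserves the relation $\approx$. So passing from $k-h$ to $k$ increases the error in $P^k\approx(S^k)^{-1}$ by at most $\delta$. Since $k$ has at most $\log_2J$ nonzero binary digits, $P^k\approx_{0.01}(S^k)^{-1}$. Hence $H_k\approx_{0.02}\nabla^2F(y)$, and Lemma 4 applies inductively.

Define $\mathrm{dist}(S,S')^2$ to be the sum of $n_j\log^2\mu$ over all blocks $j$ and all eigenvalues $\mu$ of $S_j^{-1}S'_j$. This is the Riemannian distance [4, Chapter 6] between the matrices with block $j$ repeated $n_j$ times, so it obeys the triangle inequality. For one step, Lemma 4 gives $\sum n_j(\mu-1)^2\le1/100$, and the distance is less than 1. Thus $\mathrm{dist}(S^{k-h},S^k)\le h$. If $\Phi-I$ has rank $r_j$ in block $j$, it follows that

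$$\sum_jn_jr_j\le h^2/\delta^2.$$

In block $j$, write $P$ and $P'$ for the old and the new matrix. Then

$$P'-P=(\Phi-I)P\Phi^T+P(\Phi-I)^T=YY'^T,$$

where $Y$ and $Y'$ have $2r_j$ columns. Therefore

$$P'\otimes P'-P\otimes P=(Y\otimes P')(Y'\otimes I)^T+(P\otimes Y)(I\otimes Y')^T.$$

These factors have $4n_jr_j$ columns in all, and each is applied to a vector by $O(1)$ matrix products of order $O(n_j)$. Collecting the blocks, with their weights, and multiplying by $\mathcal A^T$ gives $U_k$ and $V_k$. ■

### 6.2 The Operation Count

**Theorem 14** *In the exact arithmetic model of Section 3, and using $\omega\le9/4$, problem (1) can be solved with probability one in $N^{11/5+o(1)}\log\Lambda$ operations.*

**Proof:** The method stops after $O(\sqrt N\log\Lambda)$ steps. At the last point, compute the exact Newton direction $d=-\nabla^2F(y)^{-1}g_\lambda(y)$ by Lemma 3. Define primal blocks, including those of $r^\pm$, by

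$$\frac{n_j}\lambda\Big(S_j^{-1}+S_j^{-1}(\mathcal Ad)_jS_j^{-1}\Big).$$

The Newton equation says that they satisfy the equations of (11). They are positive definite because $d$ has local norm at most $1/20$. The duality gap is at most $(\nu+\sqrt\nu/20)/\lambda\le\epsilon$. If the primal objective is at most $\epsilon$, return $X$. Otherwise the dual objective is positive, and (1) has no solution with $X\preceq RI$.

It remains to count the work in a cycle of $J$ steps. When $k=0$, preprocess $H_0$ by Lemma 3 for each batch size $r=h^2$, with $h=1,2,4,\dots,J$. This is permitted since $J^{2(\omega-1)}\le N^{17/16}\le M$. It costs $\tilde O(NM)$.

Let $\mathbf U_0$ and $\mathbf V_0$ be empty, and put $\mathbf U_k=[\mathbf U_{k-h},U_k]$ and $\mathbf V_k=[\mathbf V_{k-h},V_k]$. These have $\tilde O(J^2)$ columns and are kept in factored form, so a product with either costs $\tilde O(M)$. We have $H_k=H_0+\mathbf U_k\mathbf V_k^T$. The matrix

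$$K_k=I+\mathbf V_k^TH_0^{-1}\mathbf U_k$$

has determinant $\det H_k/\det H_0>0$, and we store its inverse explicitly. By the Woodbury formula,

$$H_k^{-1}=H_0^{-1}-H_0^{-1}\mathbf U_kK_k^{-1}\mathbf V_k^TH_0^{-1}.$$

So Step 2 costs $\tilde O(NM^{1/2}+J^4)$. Step 1 costs $\tilde O(M)$.

The matrix $K_k$ arises from $K_{k-h}$ by adding $\tilde O(h^2)$ rows and columns. To find them, form the columns of $U_k$ and $V_k$, solve with $H_0$ in batches of $h^2$, and multiply by $\mathbf V_k^T$ and $\mathbf U_k^T$ respectively. Then obtain $K_k^{-1}$ from $K_{k-h}^{-1}$ by the block inversion formula. The total is

$$\tilde O\big(h^2M+NM^{1/2}h^{\omega-1}+J^4h^{2(\omega-2)}\big).$$

Each value of $h$ occurs at most $J/h$ times in a cycle, and $2(\omega-2)\le1$. The cost of a cycle, divided by $J$, is therefore

$$\tilde O\big(NM/J+JM+NM^{1/2}J^{\omega-2}+J^4\big).$$

The four exponents are $17/10$, $31/20$, $267/160$ and $17/10$. Thus a step costs $\tilde O(N^{17/10})$ on average. An unfinished cycle and the final Newton direction add only $\tilde O(NM)=\tilde O(N^{17/8})$. The theorem follows. ■

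**Corollary 15** *Under the assumptions of Theorem 14, a system of order $n$ with a planar pattern can be solved in $(n+\mathrm{nnz}(A))^{11/5+o(1)}\log(R/\epsilon)$ operations. Problem (2) on a weighted planar graph can be solved in $n^{11/5+o(1)}\log^2(W+2)$ operations.*

**Proof:** Apply Theorem 14 to the instance of Proposition 11. For (2), use the bisection in the proof of Theorem 12. ■

In this model, the best exponent for planar instances of (2) therefore lies between the best exponent for general sparse linear equations and $11/5$. We do not know whether the exponent 2 can be attained.
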